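# Acceleration via Learning Rate Schedules with the Momentum Left On

Claude

*Autonomous unpublished manuscript*

## Abstract

On a convex quadratic with condition number $\kappa$, the accelerated $\sqrt\kappa$ rate is attained by Chebyshev learning rates without momentum, and by a constant learning rate with tuned momentum. We ask what the best schedule achieves when the heavy-ball momentum $\beta$ is fixed at any other value. With $\tau=1/(1-\beta)$, we show that the optimal number of iterations per digit of accuracy is

$$\Theta\Big(\tau+\min\big\{\kappa/\tau,\ \sqrt{\kappa(1+\log\tau)}\big\}\Big),$$

and we find the leading constant throughout the range $1\ll\tau\ll\sqrt\kappa$. Thus a suitable schedule accelerates every fixed momentum, but intermediate momentum is worse than none, by a factor that reaches order $\sqrt{\log\kappa}$. The lower bound holds even for nonnegative schedules chosen with full knowledge of the instance. The matching schedule is constant apart from rare spikes, whose heights come from the zeros of a Laguerre polynomial.

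## 1 Introduction

A common way to train a model is to fix the momentum coefficient once and spend the tuning effort on the learning rate schedule. Theory describes two special cases of this procedure on quadratics. At Polyak's value of the momentum, a constant learning rate is asymptotically optimal [Pol64]. At zero momentum, the reciprocals of the Chebyshev nodes are optimal [You53], and Agarwal, Goel and Zhang [AGZ21] show that the fractal ordering of [LF71] keeps every iterate stable.

The authors of [AGZ21] warn that a schedule can confound measurements of the benefit of momentum, and they switch momentum off in their ResNet experiments. This suggests a question: *how fast is the best schedule if the momentum is left on?*

Both endpoints attain the Chebyshev rate, so one might expect a family of equally fast methods between them, with the schedule supplying whatever acceleration the momentum does not. We show that no such family exists. A large step excites oscillations in the directions of high curvature, momentum limits how fast these can be removed, and no arrangement of the other steps cancels them.

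### 1.1 Our contributions

**The optimal rate for every momentum.** We determine the iteration complexity up to absolute constants for all $\beta\in[0,1)$ (Theorem 6), and up to a factor $1+o(1)$ between the two classical regimes (Theorem 7). For example, if $1-\beta=\kappa^{-a}$ with $0<a<1/2$, then reaching a small error $\varepsilon$ takes

$$\big(\tfrac14+o(1)\big)\sqrt{a\,\kappa\log\kappa}\,\log(1/\varepsilon)$$

iterations. Both classical methods take about $\frac12\sqrt\kappa\log(1/\varepsilon)$.

**A budget for large steps.** The lower bound rests on an inequality satisfied by every convergent schedule: the logarithms of its large steps sum to at most about $1/(2\tau)$ per iteration (Theorem 5).

**Schedules that work with momentum.** We give a transformation, *dilution*, that converts a gradient descent schedule into a heavy-ball schedule. Diluting Laguerre nodes gives the optimal constant. Diluting the fractal Chebyshev schedule gives the optimal order, with stability bounds that do not depend on the horizon (Proposition 9).

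### 1.2 Related work

**Schedules with momentum.** The closest work is by Goujaud, Scieur, Dieuleveut, Taylor and Pedregosa [GSD+22]. Their Theorem 4.8 expresses the rate of a given periodic schedule through the trace of a transfer matrix, and shows that the contraction factor is at least $\sqrt\beta$. They optimize the momentum together with the steps, which on a single spectral interval recovers Polyak's method.

For prescribed $\beta>0$, the best previous bounds we know of are the classical ones: $\Omega(\sqrt\kappa+\tau)$ iterations per digit, and $O(\kappa/\tau+\tau)$ from a constant step. Neither is tight. Lower bounds for heavy-ball schedules on general smooth convex functions [MZ26] concern a larger function class and do not apply to quadratics.

**Schedules without momentum.** Oymak [Oym21] uses one spike per cycle for spectra with two clusters, and [AGZ21] show that this does not accelerate on a full interval. Our schedules look similar locally, but their spikes have many heights. Tsai, Fatkhullin, Zhang and He [TFZH26] bound the number of large steps of plain gradient descent. Our budget is a different constraint, which becomes stronger as $\beta\to1$.

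**Extremal polynomials and tridiagonal matrices.** Laguerre polynomials appear in the average-case methods of [PS20], which vary the momentum over time. Here they arise from an extremal problem with an exponential weight, of a kind that is classical [ST97]. Our budget is in the spirit of the Thouless formula [Tho72]. Its proof borrows weak-type estimates for resolvents from localization theory [AM93], and the density increment argument from additive combinatorics [Rot53].

## 2 Preliminaries

### 2.1 Gradient descent with momentum

Fix $\beta\in[0,1)$. A *schedule* is a sequence $\eta_1,\dots,\eta_T\ge0$. Starting from $x_0=x_1$, the heavy-ball method computes

$$x_{t+1}=x_t-\eta_t\nabla f(x_t)+\beta(x_t-x_{t-1}),\qquad x_{\rm out}:=x_{T+1}.\tag{1}$$

Section 4.3 shows that the other common convention for momentum has the same complexity.

### 2.2 The special case of quadratics

Let $f(x)=\frac12(x-x^*)^\top A(x-x^*)$. We normalize the spectrum of $A$ to lie in $[m,1]$, where $m=1/\kappa$ and $\kappa\ge2$. Then $x_{\rm out}-x^*=p(A)(x_1-x^*)$. The *residual polynomial* $p=p_T$ is given by

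$$p_{-1}=p_0=1,\qquad p_t(\lambda)=(1+\beta-\eta_t\lambda)\,p_{t-1}(\lambda)-\beta\,p_{t-2}(\lambda).\tag{2}$$

Write $\|p\|_{[a,c]}$ for the maximum of $|p|$ on $[a,c]$.

**Definition 1 (Complexity at fixed momentum).** $N(\beta,\kappa,\varepsilon)$ is the least $T$ for which some schedule of length $T$ has $\|p\|_{[m,1]}\le\varepsilon$.

The schedule may depend on all three parameters and need not be periodic. Logarithms are natural, and throughout,

$$\tau:=\frac1{1-\beta},\qquad \Lambda:=1+\log\tau,\qquad s:=2\tau\sqrt{\Lambda/\kappa},\qquad \Psi(s):=s\sqrt{1+s^2}+\operatorname{arsinh}s .$$

Since $\Psi'(s)=2\sqrt{1+s^2}$, we have $\Psi(s)=\Theta(s+s^2)$, $\Psi(s)\ge2s$, and $\Psi(cs)\ge c^2\Psi(s)$ for $0\le c\le1$. We write $\omega$ for the arcsine probability distribution on $[m,1]$.

## 3 The diluted Laguerre schedule

### 3.1 Construction

Fix a slack parameter $\delta\in(0,\frac12]$, and let $C_\delta\ge4$ be a sufficiently large constant depending only on $\delta$. Put

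$$\bar\eta:=(1-\delta)(1+\sqrt\beta)^2\in[\tfrac12,4],\qquad b:=2\bar\eta\,\tau^2\Lambda .$$

**Definition 2 (Dilution).** For a node $\gamma>0$, let

$$h:=\frac1{\tau^2\gamma},\qquad k:=\Big\lceil\tau\big((1+\delta)\Lambda+C_\delta\log(2+h)\big)\Big\rceil .$$

The *block* of $\gamma$ consists of $2k$ steps. All have size $\bar\eta$ except the $k$-th, the *spike*, which has size $\bar\eta+1/(\tau\gamma)$. The *dilution* of $(\gamma_1,\dots,\gamma_K)$ is the concatenation of their blocks.

The *diluted Laguerre schedule* uses the nodes $\gamma_j=m+\xi_j/(2Kb)$ in any order, where $\xi_1,\dots,\xi_K>0$ are the zeros of the Laguerre polynomial $L_K(x)=\sum_j\binom Kj(-x)^j/j!$.

### 3.2 Basic properties

On small eigenvalues, a block acts like one gradient step of size $1/\gamma$ with some extra damping. On all other eigenvalues it is a contraction.

**Proposition 3 (Dilution simulates gradient descent).** *Let $p$ be the residual polynomial of the dilution of $(\gamma_1,\dots,\gamma_K)$, and let $q(\lambda)=\prod_j(1-\lambda/\gamma_j)$.*

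*(i) If $0<\lambda\le1/(64\tau^2)$, there is $z\in\mathbb C$ with $|z-\lambda|\le18\tau^2\lambda^2$ and*

$$|p(\lambda)|\le4\exp\big(-K(b+34\tau^2\sqrt\Lambda)\lambda\big)\,|q(z)|.$$

*(ii) If $1/(64\tau^2)<\lambda\le1$, then $|p(\lambda)|\le4e^{-\delta K\Lambda/128}$.*

The design problem is therefore to make $e^{-Kb\lambda}|q(\lambda)|$ small for $\lambda\ge m$. Laguerre polynomials are suited to this weight.

**Theorem 4 (Convergence of the diluted Laguerre schedule).** *Let $X:=2K\Psi(s\sqrt{\bar\eta}/2)$. The diluted Laguerre schedule satisfies*

$$T\le2K\tau\big((1+\delta)\Lambda+8C_\delta\sqrt\Lambda\big),\qquad \|p\|_{[m,1]}\le\max\big\{30(1+X)^2e^{-X},\ 4e^{-\delta K\Lambda/128}\big\}.$$

### 3.3 A budget for overshooting via infix determinants

Dilution waits about $2\tau\log\tau$ iterations between spikes, and keeps the other steps just below $4$. Both restrictions are forced.

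**Theorem 5 (Overshooting budget).** *Let $\beta>0$ and $0<\varepsilon\le e^{-12}/\tau$. Suppose that a schedule with positive steps satisfies $\int\log|p|\,d\omega\le\log(2\varepsilon)$. Then:*

*(i)* $\displaystyle\sum_{t=1}^T(\log\eta_t-10)_++\frac12\log\frac1\varepsilon\le\frac T{2(\tau-1)}$.

*(ii)* $\displaystyle\frac1T\sum_{t=1}^T\min\{\eta_t,e^{11}\}\le4+o(1)$ *as $\min\{\tau,\kappa\}\to\infty$, uniformly in $\varepsilon$ and the schedule.*

In particular, only an $O(1/\tau)$ fraction of the steps can exceed a fixed large constant. A long Chebyshev schedule with large $\kappa$ exceeds that constant on a fixed positive fraction of its steps.

### 3.4 Implications for the heavy-ball method

**Theorem 6 (Optimal rate for every momentum).** *For all $\beta\in[0,1)$, $\kappa\ge2$ and $0<\varepsilon\le e^{-12}/\tau$,*

$$N(\beta,\kappa,\varepsilon)=\Theta\Big(\big(\tau+\min\{\kappa/\tau,\ \sqrt{\kappa\Lambda}\}\big)\log\frac1\varepsilon\Big),$$

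*with absolute implied constants.*

**Theorem 7 (Sharp constant).** *As $\tau\to\infty$ and $\kappa/\tau^2\to\infty$, uniformly in $0<\varepsilon\le e^{-12}/\tau$,*

$$N(\beta,\kappa,\varepsilon)=(1+o(1))\,\frac{\tau\log\tau}{\Psi(s)}\,\log\frac1\varepsilon .$$

As the momentum grows from zero, the complexity rises, falls, and rises again:

| Momentum | $N/\log(1/\varepsilon)$ | Attained by |
|---|---|---|
| $\tau=O(1)$ | $\Theta(\sqrt\kappa)$ | diluted schedule |
| $1\ll\tau\ll\sqrt{\kappa/\log\kappa}$ | $\sim\frac14\sqrt{\kappa\log\tau}$ | diluted Laguerre schedule |
| $\sqrt{\kappa/\log\kappa}\ll\tau\ll\sqrt\kappa$ | $\sim\kappa/(4\tau)$ | constant step |
| $\tau=\Omega(\sqrt\kappa)$ | $\Theta(\tau)$ | constant step |

The function $\Psi$ describes the transition between the two middle rows.

**Size of the effect.** In the second row, the slowdown relative to Chebyshev iteration is asymptotically $\frac12\sqrt{\log\tau}$. This is unbounded but grows slowly, and our estimates give no numerical penalty at a value such as $\beta=0.9$. For such values the conclusion is the positive one: scheduling improves $\Theta(\kappa)$ to $\Theta(\sqrt\kappa)$.

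### 3.5 Brief overview of proof ideas

Each update multiplies areas in the state space by $\beta$, so oscillations lose only about $1/(2\tau)$ in log-amplitude per step. A spike that helps the flat directions has size at least about $\tau$, and adds about $\log\tau$ to that log-amplitude. So there can be one spike per $2\tau\log\tau$ steps.

Between spikes, the ordinary steps take care of eigenvalues above roughly $1/(\tau^2\log\tau)$. The spikes face the remaining condition number $\kappa/(\tau^2\log\tau)$. Its square root, times the cost of a spike, has order $\sqrt{\kappa\log\tau}$.

The main difficulty is to exclude schedules in which different steps cancel each other's oscillations, since the updates no longer commute. We write $p$ as a tridiagonal determinant and attach a principal minor to each infix of the schedule. After averaging over $\lambda$, the logarithms of these minors are almost nonnegative and almost superadditive. Cutting at the large steps then gives Theorem 5(i). Part (ii) also requires finding a scale at which the moderate steps are evenly spread. Full proofs are in the appendices.

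## 4 Extensions and variants

### 4.1 Clairvoyant schedules

Without momentum, a schedule chosen for the instance can reproduce conjugate gradient [AGZ21, Section 4.3]. With fixed momentum, knowing the instance does not remove the penalty.

**Proposition 8.** *For every $\beta,\kappa,\varepsilon$ as in Theorem 6, there is one instance $(A,x_1)$, of dimension $N(\beta,\kappa,\varepsilon)+1$ and with spectrum in $[m,1]$, on which every schedule achieving $\|x_{\rm out}-x^*\|\le\varepsilon\|x_1-x^*\|$ obeys the lower bounds of Theorems 6 and 7.*

This covers all adaptive and randomized rules that choose nonnegative steps.

### 4.2 Diluting the fractal schedule

Theorem 4 controls only the last iterate. The fractal ordering controls the others, at a constant factor in the rate.

**Proposition 9.** *Let $s\le1$ and $\delta=\frac12$, and let $K$ be a power of two. Dilute the $K$ Chebyshev nodes of $[m,m+1/b]$, taken in the fractal order of [LF71, AGZ21]. Then*

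$$\|p\|_{[m,1]}\le8\exp\big(-\Omega(T/\sqrt{\kappa\Lambda})\big).$$

*Moreover, a perturbation of the state $(x_t,x_{t-1})$ at any time is amplified by at most $O(\kappa^3)$ at any later time, independently of $T$.*

### 4.3 The other momentum convention

Many implementations use $v_t=\beta v_{t-1}+\nabla f(x_t)$ and $x_{t+1}=x_t-\eta_tv_t$, with $v_0=0$. This differs from (1) when the steps vary. The following is an instance of the time-reversal duality between first-order methods (compare [KOPR23]).

**Proposition 10.** *The residual polynomial of this method equals that of (1) run with the reversed schedule. Hence Theorems 6 and 7 and Proposition 8 hold for it as well.*

## 5 Conclusion

We have determined how much a learning rate schedule can accelerate the heavy-ball method on quadratics at each fixed momentum. Large steps and momentum are each optimal alone, but they cannot share the work without loss.

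**Open questions.**

- Can negative steps remove the factor $\sqrt{\log\tau}$? Our resolvent estimates use positivity.
- Is the exact asymptotic Chebyshev rate attainable for small $\beta>0$? If so, where does this stop?
- What is the answer for Nesterov's momentum, where the determinant of an update depends on the step size?

## A Notation and background

### A.1 Classical facts

We use two forms of the Bernstein–Walsh inequality [ST97]. Let $q$ have degree at most $K$, and let $0<a<c$. If $z\in\mathbb C$ is at distance $d$ from $[a,c]$, then

$$|q(z)|\le\|q\|_{[a,c]}\exp\big(2K\sqrt{d/(c-a)}\big).\tag{3}$$

Let $\nu_{a,c}$ be the harmonic measure of $[a,c]$ seen from $0$. It is the probability measure with density $\sqrt{ac}/\lambda$ relative to the arcsine distribution on $[a,c]$, so its mean is $\sqrt{ac}$. Then

$$\log|q(0)|\le\int\log|q|\,d\nu_{a,c}+2K\operatorname{arsinh}\sqrt{a/(c-a)}.\tag{4}$$

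Boole's identity [Boo57] states that for real $a_j$, positive $c_j$ and $y>0$, the set $\{\lambda\in\mathbb R:|\sum_jc_j/(a_j-\lambda)|>y\}$ has length $2\sum_jc_j/y$.

Finally, the $j$-th derivative of $L_K$ has absolute value at most $\binom Kje^{x/2}$ at every $x\ge0$ [DLMF, 18.9.23 and 18.14.8].

### A.2 Basic lemmas

**Lemma 11 (Laguerre estimates).**

*(i) For $x\ge0$ and $w\in\mathbb C$, we have $|L_K(x+w)|\le\exp(x/2+2\sqrt{K|w|})$.*

*(ii) If $r>0$, $x=4Kr^2$ and $X=2K\Psi(r)$, then $e^{x/2}L_K(-x)\ge e^{X-2}/(1+X)^2$.*

*Proof.* Taylor's formula bounds the left side of (i) by $e^{x/2}\sum_j(K|w|)^j/j!^2$, which gives (i).

For (ii), let $\varphi(v)=\log((K-v)x/v^2)$. This function decreases on $(0,K)$ and vanishes at $v^*=aK$, where $a=2r(\sqrt{1+r^2}-r)$ and $1-a=(\sqrt{1+r^2}-r)^2$. All terms of $L_K(-x)$ are positive. The term of degree $\lfloor v^*\rfloor$ has logarithm

$$\sum_{i=1}^{\lfloor v^*\rfloor}\log\frac{(K-i+1)x}{i^2}\ \ge\ \int_{\min\{1,v^*\}}^{v^*}\varphi\ \ge\ \int_0^{v^*}\varphi-\log^+(Kx)-2.$$

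Integration by parts gives $\int_0^{v^*}\varphi=K(a-\log(1-a))=X-x/2$. Also $Kx=(2Kr)^2\le X^2$. ∎

**Lemma 12.** *Let $F(\lambda)=\sum_jc_j/(a_j-\lambda)$, with $a_j,c_j$ real and $\sum_j|c_j|\le\sigma$. Then $\int\log(\sigma+|F|)\,d\omega\le\log\sigma+5$.*

*Proof.* Apply Boole's identity separately to the positive and negative coefficients, splitting $y$ in proportion to their masses. This shows that $\{|F|>y\}$ has length at most $4\sigma/y$.

Among subsets of $[m,1]$ of a given length $l$, the measure $\omega$ is largest on two equal intervals at the endpoints. There it equals $\frac4\pi\arcsin\sqrt{l/(2(1-m))}\le\sqrt{l/(1-m)}\le\sqrt{2l}$.

Hence $\omega(|F|>8\sigma e^u)\le e^{-u/2}$, and so $\int\log^+(|F|/(8\sigma))\,d\omega\le2$. The claim follows from $\sigma+|F|\le9\sigma\max\{1,|F|/(8\sigma)\}$ and $2+\log9<5$. ∎

## B Proofs for Section 3: upper bounds

### B.1 One block

Fix $\lambda\in(0,1]$. On the state $(p_t,p_{t-1})$, an ordinary step and the block of $\gamma$ act by

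$$G=\begin{pmatrix}1+\beta-\bar\eta\lambda&-\beta\\1&0\end{pmatrix},\qquad Q_\gamma=G^k\,(G-\tau h\lambda\,e_1e_1^\top)\,G^{k-1}.$$

**Lemma 13.** *There is a norm on $\mathbb R^2$, depending on $\beta,\delta,\lambda$ but not on $\gamma$, with $\|(1,1)\|\le2$ and $\frac12\|v\|_\infty\le\|v\|\le16\tau\|v\|_\infty$, whose operator norm satisfies the following.*

*(i) If $\tau^2\lambda\le1/64$, then $\|G\|\le e^{-\bar\eta\tau\lambda}$ and*

$$\|Q_\gamma\|\le\exp\big(-(b+34\tau^2\sqrt\Lambda)\lambda\big)\,|1-z/\gamma|,$$

*where $z\in\mathbb C$ does not depend on $\gamma$ and $|z-\lambda|\le18\tau^2\lambda^2$.*

*(ii) If $\tau^2\lambda>1/64$, then $\|G^n\|\le O_\delta(e^{-n/(256\tau)})$ for all $n\ge0$, and $\|Q_\gamma\|\le e^{-\delta\Lambda/128}$.*

*In both cases, the spike alone has norm $O(1+\tau h)$.*

*Proof.* Put $y=\tau^2\lambda$. The eigenvalues $\mu_\pm$ of $G$ and their difference $\Delta=\mu_+-\mu_-$ satisfy $\mu_+\mu_-=\beta$, $(1-\mu_+)(1-\mu_-)=\bar\eta\lambda$, and

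$$\Delta^2=\big((1-\sqrt\beta)^2-\bar\eta\lambda\big)\big((1+\sqrt\beta)^2-\bar\eta\lambda\big)=(1/\tau+\bar\eta\lambda)^2-4\bar\eta\lambda.\tag{5}$$

The second factor in the product is at least $\delta$. If the eigenvalues are not real, their modulus is $\sqrt\beta\le e^{-1/(2\tau)}$. If they are real, then $\beta\le\mu_-\le\mu_+<1$, so $1-\mu_+\ge\bar\eta\tau\lambda$.

*(i)* By (5), the eigenvalues are real and $\sqrt{1-16y}\le\tau\Delta\le1$. Use the maximum norm of the coordinates in the eigenbasis $(\mu_+,1),(\mu_-,1)$. The vector $(1,1)$ has coordinates $(1-\mu_-,\mu_+-1)/\Delta$. The stated properties of the norm and the bound on $\|G\|$ follow.

Let $\psi=\tau\lambda/\Delta$, $u=h\psi$ and $\theta=(\mu_-/\mu_+)^k$. Then

$$y\le\psi\le y+16y^2\le\tfrac54y\le\tfrac1{32},\qquad \theta\le(1-\Delta)^k\le e^{-k/(2\tau)}\le(2+h)^{-2}.$$

In the eigenbasis, the spike and the whole block are

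$$\begin{pmatrix}1-u&-u\\u&1+u\end{pmatrix}\begin{pmatrix}\mu_+&0\\0&\mu_-\end{pmatrix}\qquad\text{and}\qquad \mu_+^{2k}\begin{pmatrix}1-u&-u\theta\\u\theta&(1+u)\theta^2\end{pmatrix}.$$

The spike has norm at most $1+2u\le1+h$. Since $1+u\le|1-u|+2u$ and $\theta\le\frac12$, the block has norm at most $\mu_+^{2k}(|1-u|+2u\theta)$. We claim that

$$|1-u|+2u\theta\le e^\psi\sqrt{(1-u)^2+u^2\psi^2}.\tag{6}$$

If $u\le\frac12$, then $2u\theta\le2\psi h/(2+h)^2\le\psi/4\le\psi(1-u)$, which gives (6). If $u>\frac12$, then $\theta\le h^{-2}\le4\psi^2$. Cauchy–Schwarz then gives (6) with the factor $\sqrt{1+64\psi^2}\le e^\psi$.

Set $z=(\psi+i\psi^2)/\tau^2$. Then $|z-\lambda|\le18\tau^2\lambda^2$, and the square root in (6) equals $|1-z/\gamma|$. Thus

$$\|Q_\gamma\|\le e^{-(2k\bar\eta\tau-2\tau^2)\lambda}\,|1-z/\gamma|.$$

Finally, $2k\bar\eta\tau-2\tau^2\ge b+\tau^2(\delta\Lambda+C_\delta\log2-2)$. This is at least $b+34\tau^2\sqrt\Lambda$ once $C_\delta\log2\ge2+289/\delta$.

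*(ii)* Use the maximum norm of the coordinates $(v_1,(v_1-v_2)/\sqrt\lambda)$. It has the stated properties because $1/(8\tau)\le\sqrt\lambda\le1$. In these coordinates,

$$G-I=\begin{pmatrix}-\bar\eta\lambda&\beta\sqrt\lambda\\-\bar\eta\sqrt\lambda&-1/\tau\end{pmatrix}.$$

So $\|G-I\|\le12\sqrt\lambda$ and, extending the norm to $\mathbb C^2$, $\|G-\mu_-I\|\le24\sqrt\lambda$. The spike has norm at most $13+h\sqrt y\le13+\tau h$. We use the identity

$$G^n=\mu_-^nI+\frac{\mu_+^n-\mu_-^n}{\Delta}\,(G-\mu_-I),$$

interpreted by continuity when $\Delta=0$.

If $y\le4$, the spectral radius is at most $\varrho=e^{-1/(128\tau)}$, the quotient has modulus at most $n\varrho^{n-1}$, and $\sqrt\lambda\le2/\tau$. Hence $\|G^n\|=O((1+n/\tau)e^{-n/(128\tau)})$.

If $y>4$, then $\bar\eta\lambda-(1-\sqrt\beta)^2\ge\lambda/4$. By (5), the eigenvalues are not real and $|\Delta|^2\ge\delta\lambda/4$. Hence $\|G^n\|=O(\delta^{-1/2}e^{-n/(2\tau)})$.

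This proves the bound on $G^n$. Now put $\chi=k/\tau$, so that $\tau\le e^{\chi/(1+\delta)}$. The two cases give

$$\|Q_\gamma\|\le O(\delta^{-1})(1+\chi)^2(2+h)\max\{e^{-\chi/64},\ \tau e^{-\chi}\}\le O(\delta^{-1})(1+\chi)^2(2+h)\,e^{-\delta\chi/64}.$$

Since $\chi\ge C_\delta\log(2+h)$, the last expression is at most $e^{-\delta\chi/128}$ when $C_\delta$ is large enough. As $\chi\ge\Lambda$, this proves (ii). ∎

*Proof of Proposition 3.* The value $p(\lambda)$ is the first entry of $Q_{\gamma_K}\cdots Q_{\gamma_1}(1,1)^\top$. So $|p(\lambda)|\le4\prod_j\|Q_{\gamma_j}\|$, and Lemma 13 applies. ∎

In the same way, $T$ constant steps of size $\bar\eta$ give

$$\|p\|_{[m,1]}\le\max\big\{4e^{-\bar\eta\tau T/\kappa},\ O_\delta(e^{-T/(256\tau)})\big\}.\tag{7}$$

### B.2 Proof of Theorem 4

Here $q(\lambda)=L_K(2Kb(\lambda-m))/L_K(-2Kbm)$. Let $m\le\lambda\le1/(64\tau^2)$, and apply Lemma 11(i) with $x=2Kb(\lambda-m)$ and $w=2Kb(z-\lambda)$. Since $b\le8\tau^2\Lambda$,

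$$2\sqrt{K|w|}\le12K\tau\lambda\sqrt b\le34K\tau^2\sqrt\Lambda\,\lambda .$$

Proposition 3(i) therefore gives $|p(\lambda)|\le4e^{-Kbm}/L_K(-2Kbm)$. Lemma 11(ii), with $r=\sqrt{bm/2}=s\sqrt{\bar\eta}/2$, bounds this by $30(1+X)^2e^{-X}$. Proposition 3(ii) covers the other values of $\lambda$.

For the length, note that $h_j\le2Kb/(\tau^2\xi_j)$. Using Lemma 11(i) again,

$$\prod_j(2+h_j)\le2^KL_K(-Kb/\tau^2)\le2^Ke^{2K\sqrt{8\Lambda}}\le e^{7K\sqrt\Lambda}.$$

Summing the block lengths in Definition 2 completes the proof. ∎

### B.3 Upper bounds in Theorems 6 and 7

For Theorem 6, take $\delta=\frac12$. If $s>1$, then $\kappa/\tau<2\sqrt{\kappa\Lambda}$, and (7) suffices. If $s\le1$, then $\sqrt{\kappa\Lambda}<\kappa/\tau$ and $X=\Theta(Ks)$. Theorem 4 then gives error $\varepsilon$ with $K=O(s^{-1}\log(1/\varepsilon))$, so

$$T=O(K\tau\Lambda)=O\big(\sqrt{\kappa\Lambda}\log(1/\varepsilon)\big).$$

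For Theorem 7, fix $\delta$ and take any sequence of parameters as in the statement. Along it, $\varepsilon\to0$, $\Lambda\sim\log\tau$ and $\bar\eta\to4(1-\delta)$. After passing to a subsequence, either $s\to\infty$ or $s$ is bounded.

If $s\to\infty$, then $\tau\Lambda/\Psi(s)\sim\kappa/(4\tau)$. Since $\kappa/\tau\gg\tau$, (7) gives the claim up to a factor $1/(1-\delta)$.

If $s$ is bounded, take the least $K$ with $X\ge(1+\delta)\log(1/\varepsilon)$. Then $K\to\infty$ and $K\Lambda/\log(1/\varepsilon)\to\infty$, so Theorem 4 eventually gives error at most $\varepsilon$. Since $\Psi(s\sqrt{\bar\eta}/2)\ge(\bar\eta/4)\Psi(s)$,

$$T\le\Big(\frac{(1+\delta)^2}{1-\delta}+o(1)\Big)\frac{\tau\Lambda}{\Psi(s)}\log\frac1\varepsilon .$$

In both cases, let $\delta\to0$. ∎

## C Proofs for Section 3: lower bounds

### C.1 Infix determinants

In Sections C.1–C.3, $\beta$ and all steps are positive. Let $D=\operatorname{diag}(\eta_1,\dots,\eta_T)$. Let $J$ be the symmetric tridiagonal matrix with diagonal $(1,1+\beta,\dots,1+\beta)$ and off-diagonal entries $-\sqrt\beta$. By (2),

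$$p(\lambda)=\det(J-\lambda D).$$

We have $J=UU^\top$, where $U$ has ones on the diagonal and $-\sqrt\beta$ just below it. The entries of $U^{-1}$ are $\beta^{(i-j)/2}$ for $i\ge j$. Therefore

$$\det J=1,\qquad (J^{-1})_{tt}\le\tau,\qquad (J^{-1})_{TT}=1,\qquad \|J^{-1}\|_2\le(1-\sqrt\beta)^{-2}\le4\tau^2.\tag{8}$$

For an interval $I$ of times, let $J_I$ and $D_I$ be the principal submatrices. Define

$$P_I(\lambda):=\beta^{-|I|/2}\det(J_I-\lambda D_I),\qquad W(I):=\int\log|P_I|\,d\omega,$$

with $P_\emptyset=1$.

**Lemma 14 (Almost nonnegative, almost superadditive).**

*(i) If $1\notin I$, then $\int\log^+(1/|P_I|)\,d\omega\le5$. If $1\in I$, the integral is at most $5+\frac12\log\tau$.*

*(ii) If deleting $t$ splits $I$ into the possibly empty intervals $I'$ and $I''$, then*

$$W(I)\ge W(I')+W(I'')+\log\eta_t-5.$$

*Proof.* We may assume that $I$ is nonempty. Let $(\alpha_j,u_j)$ be orthonormal eigenpairs of $J_I^{-1/2}D_IJ_I^{-1/2}$, and put $w_j=J_I^{-1/2}u_j$. Then $\alpha_j>0$, and

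$$\mathcal R(\lambda):=(J_I-\lambda D_I)^{-1}=\sum_j\frac{w_jw_j^\top}{1-\alpha_j\lambda},\qquad \sum_jw_jw_j^\top=J_I^{-1},\qquad \sum_j\frac{w_jw_j^\top}{\alpha_j}=D_I^{-1}.$$

*(i)* Let $a\le c$ be the endpoints of $I$, and put $c_j=w_j(a)w_j(c)$. By Cramer's rule,

$$\frac1{\sqrt\beta\,P_I(\lambda)}=\mathcal R_{ac}(\lambda)=\sum_jc_j+\lambda\sum_j\frac{c_j}{\alpha_j^{-1}-\lambda}.$$

By Cauchy–Schwarz, $\sum_j|c_j|\le\sqrt{(J_I^{-1})_{aa}(J_I^{-1})_{cc}}$.

The matrix $J_I$ dominates the version of $J$ of size $|I|$ in the semidefinite order. So (8) gives $(J_I^{-1})_{aa}\le\tau$ and $(J_I^{-1})_{cc}\le1$. If $1\notin I$, these two entries are equal by symmetry. Now apply Lemma 12, with $\sigma=1$ if $1\notin I$ and $\sigma=\sqrt\tau$ otherwise.

*(ii)* By Cramer's rule again,

$$\frac{P_{I'}(\lambda)P_{I''}(\lambda)}{\sqrt\beta\,P_I(\lambda)}=\mathcal R_{tt}(\lambda)=\sum_j\frac{w_j(t)^2/\alpha_j}{\alpha_j^{-1}-\lambda}.$$

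The numerators are nonnegative and sum to $1/\eta_t$. Apply Lemma 12 with $\sigma=1/\eta_t$. ∎

### C.2 Proof of Theorem 5(i)

Delete any set $\mathcal C$ of times from $\{1,\dots,T\}$. Let $I_0,\dots,I_{|\mathcal C|}$ be the remaining intervals in order, including empty ones. Repeated use of Lemma 14(ii) gives

$$\sum_{t\in\mathcal C}(\log\eta_t-5)+\sum_{i\ge0}W(I_i)\le W(\{1,\dots,T\})\le\frac T2\log\frac1\beta+\log(2\varepsilon).$$

By Lemma 14(i), $W(I_0)\ge-5-\frac12\log\tau$. We also have $\log(1/\beta)\le1/(\tau-1)$ and $\varepsilon\tau\le e^{-12}$. Hence

$$\sum_{t\in\mathcal C}(\log\eta_t-10)+\sum_{i\ge1}\big(W(I_i)+5\big)+\frac12\log\frac1\varepsilon\le\frac T{2(\tau-1)}.\tag{9}$$

Every term of the second sum is nonnegative, by Lemma 14(i). Take $\mathcal C=\{t:\eta_t>e^{10}\}$. ∎

### C.3 Moderate steps

Call the average of $\min\{\eta_t,e^{11}\}$ over an interval its *density*.

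**Lemma 15.** *For each $\delta\in(0,1)$ there are $n^*$ and $\kappa^*$, depending only on $\delta$, such that the following holds for $\kappa\ge\kappa^*$. Every interval of length $n^*$ and density at least $4+2\delta$ contains times $t'<t''$ with*

$$\eta_{t'},\eta_{t''}\ge1\qquad\text{and}\qquad W(\{t'+1,\dots,t''-1\})\ge16.$$

*Proof.* Put $a=4+\delta$. Since $\sqrt a>2$, we can fix $\theta\in(0,\frac13)$ and $c>0$ with

$$(1-\theta)\log(1+\theta\sqrt a)=2\theta+2c.$$

Fix an integer $R\ge6$ with $\theta(cR-2)\ge42$. Define $n_0=1$ and $n_{j+1}=Rn_j^2$. Let $n^*=n_{j^*}$, where $j^*=\lceil e^{11}/(\theta\delta)\rceil$.

**Finding an evenly filled interval.** Split an interval of length $n_{j+1}$ and density at least $4+2\delta$ into parts of length $n_j$. Call a part *dense* if its density is at least $a$. If more than a $\theta$ fraction of the parts are not dense, then some part exceeds the density of the whole by at least $\theta\delta$. In that case, pass to that part and repeat. Densities never exceed $e^{11}$, so this cannot happen $j^*$ times.

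We therefore reach an interval made of $r=Rn$ parts of some length $n\le n^*$, of which at least $(1-\theta)r$ are dense. Choose $t'$ in the first dense part and $t''$ in the last, both with step size at least $1$. The interval $I$ strictly between them satisfies $1\notin I$ and $|I|\le rn$, and it contains at least $(1-\theta)r-2$ dense parts.

**Growth at a negative argument.** Let $y=\theta^2/n^2$. Let $Y_j$ be the value at $-y$ of the polynomial $P$ for the first $j$ times in $I$, with $Y_{-1}=0$ and $Y_0=1$. If the $j$-th step in $I$ is $\eta$, then

$$Y_j=\frac{1+\beta+\eta y}{\sqrt\beta}\,Y_{j-1}-Y_{j-2},\qquad \frac{1+\beta+\eta y}{\sqrt\beta}\ge2+\eta y.$$

Put $V_j=Y_j-Y_{j-1}$. By induction, $V_j\ge V_{j-1}+\eta yY_{j-1}$, and both sequences are positive and nondecreasing for $j\ge0$.

Across a dense part, $Y$ increases by at least $nV$ and $V$ increases by at least $a\,n\,y\,Y$, where $Y,V$ are the values on entering the part. So $\min\{Y,V/\sqrt{ay}\}$, which starts at $1$, is multiplied by at least $1+n\sqrt{ay}=1+\theta\sqrt a$. Consequently,

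$$\log P_I(-y)\ge\big((1-\theta)r-2\big)\log(1+\theta\sqrt a)\ge(2\theta+2c)r-2.$$

**Growth on the spectrum.** Apply (4) to $\lambda\mapsto P_I(\lambda-y)$ on $[m+y,1+y]$. The density of the harmonic measure relative to the arcsine distribution is at most $\sqrt{(1+y)/(m+y)}\le2n/\theta$. Thus

$$\log P_I(-y)\le\frac{2n}\theta\int\log^+|P_I|\,d\omega+2r\sqrt{\frac{mn^2+\theta^2}{1-m}}.$$

Since $n\le n^*$, the last term is at most $(2\theta+c)r$ when $\kappa^*$ is large enough. Comparing the two bounds,

$$\int\log^+|P_I|\,d\omega\ge\frac\theta{2n}(cRn-2)\ge21.$$

Lemma 14(i) now gives $W(I)\ge16$. ∎

*Proof of Theorem 5(ii).* Fix $\delta$, and partition time into windows of length $n^*$ and one shorter remainder. Let $\mathcal C$ consist of the pairs $t',t''$ from all full windows of density at least $4+2\delta$. Each such window contributes at least $-10-10+21=1$ to the left side of (9), so there are at most $T/(2(\tau-1))$ of them. Also, (9) with $\mathcal C=\emptyset$ gives $T\ge\tau-1$. Hence

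$$\frac1T\sum_t\min\{\eta_t,e^{11}\}\le4+2\delta+\frac{2e^{11}n^*}{\tau-1}.$$

Let $\min\{\tau,\kappa\}\to\infty$, and then $\delta\to0$. ∎

### C.4 Lower bounds in Theorems 6 and 7, and Proposition 8

**The instance.** Let $\ell=1/(4\tau^2\Lambda)$, so that $m+\ell<1$ and $s=\sqrt{m/\ell}$. Define

$$\mu=\tfrac13\big(\omega+\nu_{m,1}+\nu_{m,m+\ell}\big).$$

Let $N=N(\beta,\kappa,\varepsilon)$, which is finite by Appendix B. Take the Gaussian quadrature rule for $\mu$ with $N+1$ nodes. Let $A$ be diagonal with these nodes as entries, and let the entries of $x_1-x^*$ be the square roots of the weights. Then $\|x_1-x^*\|=1$, and $\|x_{\rm out}-x^*\|^2=\int p^2\,d\mu$ whenever $T\le N$.

It suffices to bound $T$ from below for every schedule with $\int p^2\,d\mu\le\varepsilon^2$. This class contains every successful schedule of length at most $N$ on the instance. It also contains a schedule attaining $N$, so the bound applies to $N$ and to all longer schedules.

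Perturb the steps slightly, so that all are positive and $\int p^2\,d\mu\le\frac43\varepsilon^2$. Jensen's inequality gives

$$\int\log|p|\,d\mu'\le\log(2\varepsilon)\qquad\text{for each }\mu'\in\{\omega,\ \nu_{m,1},\ \nu_{m,m+\ell}\}.\tag{10}$$

In particular, Theorem 5 applies when $\beta>0$.

**The sharp bound.** Work in the limit of Theorem 7, with $\delta\in(0,1)$ fixed. Write $D=D_1+D_2+D_3$, where the three terms hold the steps in $(0,e^{11}]$, $(e^{11},\tau^{1-\delta}]$ and $(\tau^{1-\delta},\infty)$ respectively. Theorem 5 gives

$$\operatorname{tr}D_1\le(4+o(1))T,\qquad \operatorname{tr}D_2\le\frac{\tau^{1-\delta}T}{2(\tau-1)}\le\tau^{-\delta}T,\qquad \operatorname{rank}D_3\le\frac{1+o(1)}{1-\delta}\cdot\frac T{2\tau\Lambda}.$$

Let $S_i=J^{-1/2}D_iJ^{-1/2}$ and $S=S_1+S_2+S_3$. By (8), $p(\lambda)=\prod_i(1-\alpha_i\lambda)$, where $\alpha_1\ge\alpha_2\ge\cdots$ are the eigenvalues of $S$. Also by (8), $\operatorname{tr}S_i\le\tau\operatorname{tr}D_i$ and $\|S_1\|_2=O(\tau^2)$.

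In particular, $S_2$ has at most $\tau^{-1-\delta}T=o(T/(\tau\Lambda))$ eigenvalues above $\tau^2$. Group that spectral part of $S_2$ with $S_3$, and the rest with $S_1$. This writes $S=S'+S''$, with both terms positive semidefinite and

$$K:=\operatorname{rank}S'\le\frac{1+o(1)}{1-\delta}\cdot\frac T{2\tau\Lambda},\qquad \|S''\|_2=O(\tau^2),\qquad \operatorname{tr}S''\le(4+o(1))\tau T.$$

By Weyl's inequality, $\alpha_{K+i}$ is at most the $i$-th largest eigenvalue of $S''$. Since $\tau^2(m+\ell)\to0$, we have $\alpha_i\lambda=o(1)$ uniformly for $i>K$ and $\lambda\in[m,m+\ell]$. On this interval, therefore,

$$|p(\lambda)|\ge|q(\lambda)|\,e^{-(4+o(1))\tau T\lambda},\qquad q(\lambda):=\prod_{i\le K}(1-\alpha_i\lambda).$$

Take logarithms and integrate against $\nu_{m,m+\ell}$, whose mean is $\sqrt{m(m+\ell)}=\ell s\sqrt{1+s^2}$. By (4) and (10),

$$\log\frac1{2\varepsilon}\le2K\operatorname{arsinh}s+(4+o(1))\,\tau T\ell\,s\sqrt{1+s^2}\le\frac{1+o(1)}{1-\delta}\cdot\frac{T\,\Psi(s)}{\tau\Lambda}.$$

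Letting $\delta\to0$ proves the lower bound of Theorem 7.

**All parameters.** By the bound just proved, there is an absolute constant $C_0\ge2$ such that

$$T\ge\frac{\tau\Lambda}{2\Psi(s)}\log\frac1\varepsilon\qquad\text{whenever }\tau\ge C_0\text{ and }\kappa\ge C_0\tau^2.$$

In this range, $\tau\Lambda/\Psi(s)=\Theta(\min\{\kappa/\tau,\sqrt{\kappa\Lambda}\})$, and the minimum is at least $\tau$. Two cases remain.

- If $\tau\ge C_0$ and $\kappa<C_0\tau^2$, the claimed bound is $\Theta(\tau\log(1/\varepsilon))$. Theorem 5(i) gives $T\ge(\tau-1)\log(1/\varepsilon)$.
- If $\tau<C_0$, the claimed bound is $\Theta(\sqrt\kappa\log(1/\varepsilon))$. Using $\nu_{m,1}$ in (4) and (10) gives $T\ge\frac12\sqrt{\kappa-1}\,\log(1/(2\varepsilon))$.

This completes the proofs of Theorems 6 and 7 and of Proposition 8. ∎

## D Remaining proofs for Section 4

### D.1 Proof of Proposition 9

We use two facts from [AGZ21] about the $K$ Chebyshev nodes of $[m,M]$ in fractal order.

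- The full product $q$ satisfies $\|q\|_{[m,M]}\le\min\{1,\,2\exp(-2K\operatorname{arsinh}\sqrt{m/(M-m)})\}$.
- By their infix theorem, every product $q_{i:j}$ of consecutive factors $1-\lambda/\gamma$ satisfies $\|q_{i:j}\|_{[m,M]}\le M/m$.

Here $M=m+1/b$. Let $m\le\lambda\le1/(64\tau^2)$. Since $(\lambda-1/b)_+\le b\lambda^2/4$, the point $z$ of Lemma 13 is within $d=18\tau^2\lambda^2+b\lambda^2/4$ of $[m,M]$. Moreover,

$$2\sqrt{bd}\le(b+24\tau^2\sqrt\Lambda)\lambda.$$

By (3) and Lemma 13(i),

$$\|Q_{\gamma_j}\cdots Q_{\gamma_i}\|\le\|q_{i:j}\|_{[m,M]}.\tag{11}$$

For larger $\lambda$, each block contracts by $e^{-\Lambda/256}$. Since $\sqrt{bm}=\Theta(s)$ and $s\le1$, we obtain $\|p\|_{[m,1]}\le8e^{-\Omega(Ks)}$.

By (3), $\prod_j(2+h_j)=2^Kq(-1/(2\tau^2))\le e^{O(K\sqrt\Lambda)}$. So $T=O(K\tau\Lambda)$, and $Ks=\Omega(T/\sqrt{\kappa\Lambda})$. This gives the stated rate.

For stability, any run of consecutive steps consists of whole blocks and at most two partial blocks. By (11) and Lemma 13(ii), the whole blocks together have norm at most $M/m=O(\kappa)$. Since $h\le\kappa/\tau^2$, Lemma 13 bounds each partial block by $O(\kappa/\tau)$. Passing to the Euclidean norm costs a factor $O(\tau)$. The product of these bounds is $O(\kappa^3)$. ∎

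### D.2 Proof of Proposition 10

The case $\beta=0$ is immediate, so let $\beta,\lambda>0$. In the coordinates $(x_t-x^*,\,x_{t-1}-x_t)$ for (1), and $(x_t-x^*,\,v_{t-1})$ for the other method, the updates on the eigenvalue $\lambda$ are

$$\begin{pmatrix}1-\eta_t\lambda&-\beta\\\eta_t\lambda&\beta\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1-\eta_t\lambda&-\eta_t\beta\\\lambda&\beta\end{pmatrix}.$$

In both cases, the residual polynomial is the $(1,1)$ entry of the ordered product. The first matrix is the transpose of the second, conjugated by $\operatorname{diag}(1,-\lambda/\beta)$. Transposition reverses the order of the product, and this conjugation leaves the $(1,1)$ entry unchanged. ∎
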